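# The Limits of Per-Sample Processing and Filtering in Private Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of Differentially Private Stochastic Gradient Descent (DPSGD) transform each sample's contribution before clipping and filter the noisy aggregate afterwards, aiming to reduce clipping bias and DP noise together. We determine, up to polylogarithmic factors, the best rate this design can reach.

We allow each sample unlimited computation on its entire loss function. A trusted curator may question the samples adaptively and combine their answers in any way, and only the final model must be private. The only restriction is that the samples send polynomially many bits.

Let $\alpha=\sqrt d/(\epsilon n)$. For a smooth objective, the optimal gradient norm is $\tilde\Theta(\alpha^{1/3})$ under bounded variance and $\tilde\Theta(\alpha^{1/2})$ under bounded gradients. Both rates are attained without momentum or filtering. If each sample's loss is also smooth, the rates become $\tilde\Theta(\alpha^{1/2})$ and $\tilde\Theta(\alpha^{2/3})$. These are attained by a low-pass filter with per-sample momentum of negative sign. The lower bound holds in every dimension above a polylogarithmic threshold.

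## 1 Introduction

DPSGD (Abadi et al. 2016) clips per-sample gradients and adds Gaussian noise to their average. A small clipping threshold causes bias, while a large one requires more noise. Xu et al. (2025) proposed DP-PMLF to address both effects. It applies momentum to each sample before clipping and passes the noisy average through a low-pass filter.

DP-PMLF is one member of a very large family. Before clipping, a sample could run error feedback, train a local model, solve a proximal problem exactly, or find the global minimizer of its own loss. After aggregation, any estimator could replace the filter. How far can such changes improve the privacy-utility trade-off?

A lower bound for gradient oracles cannot answer this question, because the per-sample step need not be local. A lower bound for private iterates cannot answer it either, because the intermediate models may stay hidden. We therefore restrict only the number of bits that the samples send. We prove three results.

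- **A lower bound for arbitrary per-sample processing** (Theorem 1). It covers finite-precision derivative oracles of any order, per-sample global optimization oracles, federated learning with unlimited local work, and multi-pass streaming with polynomial memory.
- **A matching algorithm** (Theorem 2). A full-batch variant of DP-PMLF with a negative momentum factor attains the bound. Without per-sample smoothness, it reduces to clipped noisy gradient descent.
- **A separation** (Corollary 1). In low dimension, unrestricted private algorithms achieve a polynomially better rate, but they must extract $\exp(n^{\Omega(1)})$ bits from the samples.

The table gives the optimal gradient norm for small $\alpha$, up to polylogarithmic factors. Here $L$ is the smoothness constant and $\Delta$ is the initial gap.

| | Only the average loss is $L$-smooth | Every loss is $L$-smooth |
|---|---|---|
| Variance at most $\sigma^2\le L\Delta$ | $(\sigma^2\sqrt{L\Delta}\,\alpha)^{1/3}$ | $(\sigma\sqrt{L\Delta}\,\alpha)^{1/2}$ |
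| Gradient norms at most $G$ | $(G\sqrt{L\Delta}\,\alpha)^{1/2}$ | $(\sqrt{GL\Delta}\,\alpha)^{2/3}$ |

## 2 Related Work

**Noise and Bias Reduction:** Koloskova et al. (2023) quantified the bias of clipped SGD. Xiao et al. (2023) introduced momentum before clipping, and Zhang et al. (2024) introduced low-pass filtering. Xu et al. (2025) combined the two. Their analysis assumes correlation conditions along the optimization trajectory. We keep their three assumptions on the losses and impose none on the trajectory.

**Private Stationary Points:** For Lipschitz and smooth losses, Arora et al. (2023) and Tran and Cutkosky (2022) obtained the rate $\tilde O(\alpha^{2/3})$. The best published lower bound we know for this class is $\Omega(\alpha)$, from mean estimation (Arora et al. 2023). That paper also argues informally that privatized gradient oracles cannot beat $\alpha^{2/3}$. Lowy et al. (2024) improved the rate for $d<\epsilon n$, given a bounded region containing a near-minimizer, by running the exponential mechanism on a net. Menart and Nikolov (2025) proved oracle complexity lower bounds for private convex optimization.

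**Techniques:** Our proof builds on several known ideas.

- Tracing through a hidden code goes back to Dwork et al. (2009), Ullman (2013) and Bun et al. (2014). Lemma 4 follows Dwork et al. (2015), with a prior like that of Peter et al. (2024).
- Our argument about random labels follows Shoup (1997).
- Babichenko et al. (2019) embedded a path shared between two parties into a sum of two potentials.
- Lemma 2 adapts the staggered quadratic regularizers of Bernasconi and Castiglioni (2026). Bernasconi et al. (2026) proved the corresponding query lower bound for min-max problems.

## 3 Preliminaries

### Empirical Risk Minimization (ERM)

A dataset consists of $n$ records, each a differentiable loss $f^{(\xi)}:\mathbb R^d\to\mathbb R$. Their average is $f$. A point $x$ is *$\gamma$-stationary* if $\|\nabla f(x)\|\le\gamma$.

**Assumption 1 (Smoothness and Gap).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

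**Assumption 2 (Bounded Variance).** $\frac1n\sum_\xi\|\nabla f^{(\xi)}(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3 (Bounded Gradient).** $\|\nabla f^{(\xi)}(x)\|\le G$ for all $x$ and $\xi$, where $G\in[\sigma,\infty]$.

**Assumption 4 (Per-Sample Smoothness).** Each $\nabla f^{(\xi)}$ is $H$-Lipschitz, where $H\in[L,\infty]$.

Setting $G=\infty$ or $H=\infty$ removes the corresponding assumption. Our bounds use the quantities
$$C=\min\Big\{G,\frac{\sigma^2}{\gamma}\Big\},\qquad T_*=\frac{\Delta}{\gamma^2}\min\Big\{L,\frac{H\gamma}{C}\Big\},\qquad n_*=\frac C\gamma\cdot\frac{\sqrt{dT_*}}{\epsilon}.$$
A function is *$\Lambda$-regular* if both it and its gradient are $\Lambda$-Lipschitz.

### Differential Privacy (DP)

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record.

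**Definition 1 ($S$-bit Algorithm).** At most $S$ times, the algorithm selects a record and an arbitrary map from loss functions to $\{0,1\}$, and receives the value of that map on that record. Its choices may depend on its random coins and on earlier answers. It then outputs a point. Privacy is required only of this point.

### Communication Complexity

We use two published theorems, in weakened forms.

**Fact 1 (Lifting; Chattopadhyay et al. 2021, following Göös et al. 2017).** There are constants $c_1,c_2>0$ with the following property. Let $|V|\ge2$ and $b'\ge c_1\log|V|$. Alice holds $X=(X_v)_{v\in V}$ and Bob holds $Y=(Y_v)_{v\in V}$, with entries in $\mathbb F_2^{b'}$. For $\chi\in\{0,1\}^V$, draw $(X,Y)$ uniformly subject to $\langle X_v,Y_v\rangle=\chi_v$ for all $v$. Every deterministic protocol with $S\le|V|$ bits has a randomized decision tree that makes $O(S+1)$ queries to $\chi$ and, for every $\chi$, samples the transcript within total variation distance $(S+1)2^{-c_2b'}$.

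**Fact 2 (Two-Party Fixed Points; Ganor et al. 2021).** There is a constant $\epsilon_0>0$ with the following property for large even $J$. Alice and Bob hold maps $\varphi_A,\varphi_B:[-1,1]^J\to[-1,1]^{J/2}$ that are $J$-Lipschitz in $\ell_\infty$. Let $\varphi=(\varphi_A,\varphi_B)$. A public-coin protocol that, on every input, finds $z$ with $\|z-\varphi(z)\|_\infty\le\epsilon_0$ with probability $2/3$ must communicate $2^{\Omega(J)}$ bits.

We call such a point $z$ a *solution* of $\varphi$.

## 4 Motivation

Publishing $T$ accurate gradient estimates requires about $\sqrt{dT}/\epsilon$ records. Three obstacles prevent us from charging this cost directly to an $S$-bit algorithm.

**Hidden Iterates.** The output is too short to store the trajectory. We let it store one hidden linear statistic of the trajectory. The algorithm cannot learn which statistic is stored, so it must protect all of them.

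**Unlimited Per-Sample Work.** A record that contained this hidden structure could read it off, or jump directly to the end of the trajectory. We therefore split the structure between two kinds of records, so that it appears only in the sum of their losses.

**Saddle Points.** A landscape with many possible trajectories has saddle points between them, and these are valid outputs. We couple several copies of the landscape so that stopping all of them at saddles would solve the problem of Fact 2.

## 5 Our Proposed Construction

The construction has $P$ independent *groups*, each with $T$ rounds. The private data is a matrix $Z\in\{\pm1\}^{r\times K}$ with $K=PT$, one column for each group and round. A vector $w\in\mathbb Z^K$ with $\|w\|_\infty\le2K$ specifies the hidden statistic. We describe one group, whose weights are $w_0,\dots,w_{T-1}$.

### The Hidden Graph

Let $T$ and $b+1$ be powers of two, and write $2^h=T(b+1)$. The public graph has two kinds of nodes.

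- A node $(t,u)$ has $0\le t\le T$ and $u\in\{\pm1\}^b$. Its depth is $t(b+1)$. For $t<T$ and $j\in\{\pm1\}$, its *$j$-successors* are the nodes $(t,u,j,\kappa,\emptyset)$ with $\kappa\in\{\pm1\}^b$.
- A node $(t,u,j,\kappa,u')$ has a sign string $u'$ of length less than $b$. Its depth is $t(b+1)+1+|u'|$. Its unique $j'$-successor appends $j'$ to $u'$. If this produces a string of length $b$, the successor is $(t+1,u'j')$.

A secret random structure marks some nodes as *authentic*. Layer $t\ge1$ has states $(s,i)$, with an integer *score* $|s|\le2Kt$ and an index $i\in[N]$. These states receive distinct uniformly random labels in $\{\pm1\}^b$. Layer $0$ has one state, with score $0$ and a public label; its node is the *root*. The $j$-child of a layer-$t$ state with score $s$ is $(s+jw_t,i')$, where $i'$ is an independent uniform index. Each pair $(t,j)$ also has a uniformly random *key* $\kappa_{t,j}\in\{\pm1\}^b$.

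The node $(t,u)$ is authentic if $u$ labels a layer-$t$ state. The node $(t,u,j,\kappa,u')$ is authentic if, in addition, $\kappa=\kappa_{t,j}$ and $u'$ is a prefix of the label of that state's $j$-child. Thus every authentic node of depth less than $2^h$ has an authentic successor, and at most one for each sign.

A row of $Z$ whose entry in round $t$ is $j$ receives the key $\kappa_{t,j}$.

### Splitting the Graph

Let $\chi$ be the indicator of the authentic nodes of all groups, and draw $(X,Y)$ as in Fact 1. A *codeword* is a pair $c=(v,x)$, where $v$ is a node and $x\in\mathbb F_2^{b'}$. Define
$$\operatorname{veto}(v,x)=\mathbf 1[x\ne X_v]+\mathbf 1[\langle x,Y_v\rangle=0].$$
A codeword is *accepted* if its veto is zero. This happens exactly when $v$ is authentic and $x=X_v$.

We identify codewords with public vectors of norm $100$ whose pairwise distances are at least $100$. A greedy packing achieves this in dimension $O(b+b'+\log T)$.

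### One Track

We use four scalar functions.

- $\operatorname{hub}(t)$ equals $t^2/2$ on $[0,1]$ and $t-\frac12$ for $t\ge1$.
- $\Omega(t)=\operatorname{hub}((|t|-1)_+)$, and $\omega=\Omega'$.
- $\operatorname{cl}$ is odd. Its derivative is $1$ on $[0,2]$, falls linearly to $0$ on $[2,3]$, and then stays $0$.
- $g$ equals $1$ for $t\le1$, $1-2(t-1)^2$ on $[1,\frac32]$, $2(2-t)^2$ on $[\frac32,2]$, and $0$ afterwards. Note that $g'^2=8\min\{g,1-g\}$.

A *track* has $M=2h+3$ vector variables, called registers: $o_0,\dots,o_h$, $\bar o_1,\dots,\bar o_h$, and $e_\pm$. The scale $\rho_a$ of a register $a$ is $2^l$ for $o_l$ and $\bar o_l$, and $1$ for $e_\pm$.

Each register also has a scalar variable $\hat s_a$, which sets a *switch* $s_a$. The switch is a smooth nondecreasing function of $\hat s_a/\rho_a$. It is the identity on $[-\frac1{2M},1+\frac1{2M}]$, takes values in $[-\frac1M,1+\frac1M]$, has slope at most $1$, and has second derivative $O(M)$.

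Informally, a register $a$ *holds* the node $v$ when $a/\rho_a$ is near a codeword $(v,x)$. The following decision tree selects the next move.

```
Main:
  if o_h holds a node of depth 2^h: Done
  else Step(h, root)

Step(l, v), for l ≥ 1 and t = depth(v):
  if ō_l holds a node v' of depth t + 2^(l-1):
      if o_(l-1) holds a node of depth t + 2^l: Copy(o_(l-1) → o_l)
      else Step(l-1, v')
  else:
      if o_(l-1) holds a node of depth t + 2^(l-1): Copy(o_(l-1) → ō_l)
      else Step(l-1, v)

Step(0, v):
  if e_+ holds a (+1)-successor of v: Copy(e_+ → o_0)
  else if e_- holds a (-1)-successor of v: Copy(e_- → o_0)
  else Fetch(v)
```

The shape of the tree does not depend on which nodes are held. Order its leaves so that every "no" branch precedes its "yes" branch. The scale $\rho_i$ of leaf $i$ is the scale of the destination for Copy, and $1$ otherwise. Set $\Theta_1=0$ and $\Theta_{i+1}=\Theta_i+700(\rho_i+\rho_{i+1})$.

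**Leaf values.** Define
$$D(a)=\operatorname{hub}((\|a\|-200\rho_a)_+),\qquad \operatorname{pull}(a,c)=\operatorname{hub}(\|a-\rho_ac\|)-D(a).$$
Leaf $i$ has the value $\Phi_i=E_i-\Theta_i+\sum_aD(a)$ and a readout $y_i$, as follows.

- *Done:* $E_i=y_i=0$.
- *Fetch$(v)$:* $y_i=0$ and $E_i=\sum_{j=\pm1}q_j\operatorname{pull}(e_j,(v_j,X_{v_j}))$. If $v=(t,u)$, then $v_j=(t,u,j,\kappa_{t,j},\emptyset)$ and $q_j$ is the fraction of rows with entry $j$ in round $t$. Otherwise $v_j$ is the unique $j$-successor of $v$ and $q_j=1$.
- *Copy* of a codeword $c$ into $a$: let $\mathcal T$ be the set of codewords with the same depth as $c$, and set
$$\tau=\operatorname{hub}(\operatorname{dist}(a,\rho_a\mathcal T))+\tfrac12-10\rho_a,\qquad E_i=\operatorname{pull}(a,c)-s_a\int_\tau^\infty(1-\omega),\qquad y_i=\operatorname{cl}(\tau).$$

**Tests.** Suppose that vertex $\nu$ tests register $a$, and let $\mathcal T_\nu$ be the set of codewords that pass the test. Define
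$$g_\nu=s_a\,g(\operatorname{dist}(a/\rho_a,\mathcal T_\nu)),\qquad \Phi_\nu=(1-g_\nu)\Phi_{\rm no}+g_\nu\Phi_{\rm yes}.$$
The "yes" branch uses the nearest codeword of $\mathcal T_\nu$. Define $y_\nu$ by the same recursion, and let $\Phi$ and $y$ be the functions at the top of the tree.

**Vetoes.** Let $c_a$ be the codeword nearest to $a/\rho_a$, and let $\psi_a=g(\|a/\rho_a-c_a\|/10-1)$. The loss of the track is
$$\Psi=\Phi+\sum_a\Big[\rho_as_a\psi_a\big(\Lambda_1\operatorname{veto}(c_a)-1\big)+\Lambda_2\operatorname{hub}\big(\operatorname{dist}(\hat s_a,[0,\rho_a])\big)\Big].$$
The constants $\Lambda_1$ and $\Lambda_2$ are chosen in Lemma 1. No term of $\Psi$ involves both $X$ and $Y$, and the readout $y$ is a public function.

### The Records

A group consists of $B$ tracks $x_1,\dots,x_B$ on the same graph, together with a vector $p\in\mathbb R^B$. Lemma 2 will provide a function $\Gamma=\Gamma_A+\Gamma_B$ built from an instance $\varphi$ of Fact 2. The loss of the group is
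$$F=\sum_{i=1}^B\big(\Psi(x_i)+\Omega(p_i)\big)+\Gamma\big(p,(y(x_i))_{i\le B}\big).$$
The normalized objective gives each group its own block of coordinates:
$$\hat f(x)=\frac1P\sum_{l=1}^PF_l\big(\sqrt P\,x^{(l)}\big).$$

Let $\hat f_i$ collect the Fetch terms $E$ with their tree weights, the first summand of each veto, and $\Gamma_A$, with the fractions $q_j$ computed from row $i$ alone. Let $\hat f_0$ collect all other terms. Then $\hat f=\hat f_0+\frac1r\sum_{i=1}^r\hat f_i$.

We create $k$ *row records* $2\hat f_i$ for each $i\in[r]$, and $rk$ *fixed records* $2\hat f_0$. Their average is $\hat f$. A row record depends only on $X$, $\varphi_A$, its row and its keys. A fixed record depends only on $Y$ and $\varphi_B$.

A track is *finished* if $o_h/2^h$ is within distance $2$ of a codeword whose node is authentic and has depth $2^h$. A group is finished if one of its tracks is. We define $\operatorname{score}(x)$ as the sum, over finished groups, of the score of the state held by the first finished track.

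## 6 Theoretical Analysis

We state four lemmas and prove them in the appendix. The first says that an unfinished track can be stationary only when its readout satisfies a specific balance condition.

**Lemma 1 (Stationary Points of a Track).** For every $\eta\in(0,1)$ there are $\Lambda_1,\Lambda_2$ and $\gamma_1\le\eta$, with $\Lambda_1,\Lambda_2,1/\gamma_1\le\operatorname{poly}(h/\eta)$, such that the following hold.

1. The functions $\Psi$ and $y$, and the part of $\Psi$ assigned to row records, are $\operatorname{poly}(h/\eta)$-regular. Also $\Psi(0)-\inf\Psi\le2^h\operatorname{poly}(h)$.
2. Suppose that $|\lambda|\le\frac14$ and $\|\nabla\Psi+\lambda\nabla y\|\le\gamma_1$ at some point. Then the track is finished or $|\omega(y)-\lambda|\le\eta$.

**Lemma 2 (Hiding the Saddle Points).** Let $\varphi$ be as in Fact 2. There are $B,1/\eta\le\operatorname{poly}(J)$, depending only on $J$, and functions $\Gamma_A,\Gamma_B$ on $\mathbb R^B\times\mathbb R^B$ with the following properties.

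1. $\Gamma_A$ depends only on $\varphi_A$, and $\Gamma_B$ only on $\varphi_B$. Both are $\operatorname{poly}(J)$-regular and bounded by $\operatorname{poly}(J)$. Every partial derivative of $\Gamma=\Gamma_A+\Gamma_B$ has absolute value at most $\frac14$.
2. Each $(p,y)$ determines, independently of $\varphi$, a list of $\operatorname{poly}(J)$ points. The list contains a solution of $\varphi$ whenever
$$|\omega(p_i)+\partial_{p_i}\Gamma|\le\eta\quad\text{and}\quad|\omega(y_i)-\partial_{y_i}\Gamma|\le\eta\qquad\text{for all }i.\tag{1}$$

**Lemma 3 (Extracting the Trajectory).** Fix an $S$-bit algorithm, an instance $\varphi$, and $\delta'\in(0,1)$. For suitable $b,b',\log N=O(\log(2SKB/\delta'))$, there is a randomized map $Z\mapsto W(Z)\in\{-1,0,1\}^K$ that *does not depend on $w$* and has the following properties.

1. Each group's block of $W$ is either zero or has no zero entry. Every nonzero entry of $W$ occurs in the corresponding column of $Z$.
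2. For every $Z$ and $w$, run the algorithm on the random construction. The pair (score, number of finished groups) of its output is within total variation distance $\delta'$ of the pair ($\langle w,W\rangle$, number of nonzero blocks).

**Lemma 4 (Fingerprinting with Linear Tests).** Let $A=4\ln(er)$. Generate the columns of $Z$ independently: for each, draw $\theta$ uniformly from $[-A,A]$ and then draw $r$ independent signs with mean $\tanh\theta$. Suppose that $W$ satisfies part 1 of Lemma 3 and has at least $3K/8$ nonzero entries in expectation. Suppose also that
$$\Pr[\langle w,W(Z)\rangle>t]\le e^2\Big(\Pr[\langle w,W(Z')\rangle>t]+\frac1{500rA}\Big)\tag{2}$$
for all real $t$, all integer vectors $w$ with $\|w\|_\infty\le2K$, and all fixed $Z,Z'$ that differ in one row. Then $r\ln^{3/2}(er)=\Omega(\sqrt K)$.

### Lower Bound

**Theorem 1 (Limit of Per-Sample Processing).** There is an absolute constant $c$ such that the following holds. Let $\ell=\ln(2+n+d+S+L\Delta/\gamma^2)$. Assume that $8/n\le\epsilon\le1$, that $\delta\le1/(2000\,n\ln(en))$, and that
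$$T_*\ge1,\qquad d\ge\ell^c,\qquad\gamma\le\ell^{-c}\min\{\sigma,\sqrt{L\Delta}\}.$$
Suppose that an $(\epsilon,\delta)$-DP $S$-bit algorithm returns a $\gamma$-stationary point with probability at least $2/3$ on every dataset satisfying Assumptions 1–4. Then
$$n\ge n_*/\ell^c.$$

*Proof.*

*Step 1: Parameters.* Let $J$ be an even integer equal to a sufficiently large constant times $\ell$, and let $\delta'=1/(4000\,n\ln(en))$. Take the remaining parameters from Lemmas 2, 3 and 1, in that order. There is a number $\Lambda_0=\ell^{O(1)}$ such that, for every power of two $T\le L\Delta/\gamma^2$:

- every normalized record is $\Lambda_0$-regular;
- $\hat f(0)-\inf\hat f\le\Lambda_0T$;
- a group uses at most $\Lambda_0$ coordinates;
- $1/\Lambda_0\le\gamma_1/2$.

Set $P=\lfloor d/\Lambda_0\rfloor$ and leave any extra coordinates unused. Define
$$\phi=\Lambda_0^4\gamma/C,\qquad L'=\min\{L,\phi H\},\qquad k=\lceil1/\epsilon\rceil,\qquad r=\lceil\phi n/(2k)\rceil.$$
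For large $c$ we have $\phi\le\frac12$, so $2rk\le n$.

Let $T$ be the largest power of two that is at most $\Delta L'/(\gamma^2\Lambda_0^4)$. This ratio is at least $1$: when $L'=L$ this follows from the bound on $\gamma$, and otherwise it follows from $T_*\ge1$. Moreover, $T\ge T_*/(2\Lambda_0^4)$.

*Step 2: Scaling.* Put $\phi'=2rk/n\ge\phi$ and $\rho=\gamma\Lambda_0^2/L'$. Replace each normalized record $u$ by $(\gamma\Lambda_0\rho/\phi')\,u(\cdot/\rho)$, and add $n-2rk$ zero losses. Then $f=\gamma\Lambda_0\rho\,\hat f(\cdot/\rho)$.

This function is $L'$-smooth and has gap at most $\gamma\Lambda_0^2\rho T\le\Delta$. Each record has smoothness at most $L'/\phi'\le H$ and gradient norm at most $\gamma\Lambda_0^2/\phi'\le C\le G$. The mean squared gradient norm is at most $\gamma^2\Lambda_0^4/\phi'\le\gamma C\le\sigma^2$. So Assumptions 1–4 hold for every choice of $Z$, $w$, $\varphi$ and the hidden structure.

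From now on we use normalized coordinates. A successful output satisfies $\|\nabla\hat f\|\le\gamma_1/2$.

*Step 3: Most Groups Finish.* Since $\|\nabla\hat f\|^2=\frac1P\sum_l\|\nabla F_l\|^2$, a successful output has $\|\nabla F_l\|\le\gamma_1$ for at least $3P/4$ groups.

In such a group, the gradient with respect to track $i$ is $\nabla\Psi+\lambda_i\nabla y$, where $\lambda_i=\partial_{y_i}\Gamma$. If the group is unfinished, Lemma 1 gives the second inequality in (1). The gradient with respect to $p$ gives the first. By Lemma 2, the group's list then contains a solution of $\varphi$.

Take $w=0$ and draw $Z$ as in Lemma 4. Alice and Bob can run this experiment with $S$ bits of communication, using public coins for everything except $\varphi$. They can check all the lists with $d\operatorname{poly}(J)$ further bits. If a solution appeared with probability above $\frac1{12}$ for every $\varphi$, then fourteen repetitions would contradict Fact 2.

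Fix $\varphi$ for which this probability is at most $\frac1{12}$. Then at least $3P/4$ groups finish with probability at least $\frac7{12}$. By Lemma 3, $W$ has at least $3K/8$ nonzero entries in expectation.

*Step 4: Privacy Passes to the Trajectory.* Fix $w$, the hidden structure, and $(X,Y)$. The score is then a fixed function of the output, and changing one row of $Z$ changes only $k$ records. Since $k\epsilon\le2$, group privacy gives
$$\Pr\nolimits_Z[\operatorname{score}>t]\le e^2\big(\Pr\nolimits_{Z'}[\operatorname{score}>t]+k\delta\big).$$
Average over the hidden structure and $(X,Y)$, and apply Lemma 3 to both sides. Because $k\delta+2\delta'\le1/(500rA)$, this proves (2).

*Step 5: Final Bound.* Lemma 4 gives $r\ge\sqrt{PT}/O(\ell^{3/2})$, which is at least $2$ for large $c$. Hence $\phi n/(2k)\ge r/2$, and
$$n\ge\frac{rk}{\phi}\ge\frac C\gamma\cdot\frac{\sqrt{dT_*}}{\epsilon\,\ell^{O(1)}}.\qquad\square$$

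### Convergence and Privacy of the Matching Algorithm

Set $a=\min\{1,H\gamma/(LC)\}$, $\beta=1-a$, $I=\lceil11L\Delta/\gamma^2\rceil$, and $x_0=0$.

**Algorithm 1.** For $t=0,\dots,I-1$:

1. Each record computes $v_t^{(\xi)}=\big(\nabla f^{(\xi)}(x_t)-\beta\nabla f^{(\xi)}(x_{t-1})\big)/a$, with $v_0^{(\xi)}=\nabla f^{(\xi)}(x_0)$.
2. Each record clips this vector to norm $4C$ and rounds it toward zero on a grid of spacing $\gamma/(16\sqrt d)$. Let $\bar v_t$ be the average.
3. Set $m_t=\beta m_{t-1}+a\big(\bar v_t+\mathcal N(0,\sigma_{DP}^2I_d)\big)$, with $m_0=\bar v_0+\mathcal N(0,a\sigma_{DP}^2I_d)$.
4. If $\|m_t\|\le3\gamma/4$ or $t=I-1$, output $x_t$. Otherwise set $x_{t+1}=x_t-\frac\gamma{4L}\,m_t/\|m_t\|$.

This is full-batch DP-PMLF with momentum length $2$ and momentum factor $-\beta$, combined with normalized steps and a stopping rule. Without clipping, $m_t$ is the recursive estimator of Cutkosky and Orabona (2019). The guarantee below uses standard arguments, and we include it to show that Theorem 1 is tight.

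**Theorem 2 (Matching Upper Bound).** Suppose that $\epsilon\le1$, $\delta>0$, $T_*\ge1$, and $\gamma\le\min\{\sigma,\sigma^2/\sqrt{L\Delta}\}$. For a suitable $\sigma_{DP}$, Algorithm 1 is $(\epsilon,\delta)$-DP and uses $\tilde O(ndI)$ bits. Under Assumptions 1–4, it returns a $\gamma$-stationary point with probability at least $0.9$ whenever $n\ge c'n_*\sqrt{\ln(e/\delta)\ln I}$, where $c'$ is an absolute constant.

*Proof.* Each $\bar v_t$ has sensitivity $8C/n$. By composition of Gaussian mechanisms (Bun and Steinke 2016), privacy holds with $\sigma_{DP}^2=O\big((I+1/a)C^2\ln(e/\delta)/(\epsilon n)^2\big)$. Since $aI=O(T_*)$, we have
$$a\sigma_{DP}^2=O\big(T_*C^2\ln(e/\delta)/(\epsilon n)^2\big).$$

Let $b_t$ be the clipping and rounding error in $\bar v_t$. The error $u_t=m_t-\nabla f(x_t)$ satisfies $u_t=\beta u_{t-1}+a(b_t+\text{noise})$. It is therefore a convex combination of $b_0,\dots,b_t$ plus a centered Gaussian. This Gaussian has variance at most $a\sigma_{DP}^2$ in each coordinate, because $\beta^2+a\le1$. With probability at least $0.9$, it has norm at most $\gamma/16$ for every $t$.

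On this event, we show by induction that $f(x_t)\le f(0)$. The induction hypothesis gives $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}$. The choice of $a$ gives $\|v_t^{(\xi)}-\nabla f^{(\xi)}(x_t)\|\le C/4$.

If $C=G$, no clipping occurs. Otherwise $\|v_t^{(\xi)}\|\le\zeta_\xi+2C$, where $\zeta_\xi=\|\nabla f^{(\xi)}(x_t)-\nabla f(x_t)\|$. The clipping error is then at most
$$\frac1n\sum_\xi(\zeta_\xi-2C)_+\le\frac{\sigma^2}{8C}=\frac\gamma8.$$

Thus $\|u_t\|\le\gamma/4$. If $\|m_t\|\le3\gamma/4$, then $x_t$ is $\gamma$-stationary. Otherwise smoothness shows that the step decreases $f$ by at least $3\gamma^2/(32L)$, which can happen fewer than $I$ times. $\square$

*Remark.* Solving $n=n_*$ for $\gamma$ gives the table in Section 1, for polynomial $S$ and inverse-polynomial $\delta$ in the range of Theorem 1. When $H=\infty$, we have $\beta=0$. So under Assumptions 1–3 alone, no polynomial-bit combination of per-sample processing and filtering improves the worst-case rate of clipped noisy gradient descent by more than a polylogarithmic factor.

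**Corollary 1 (Separation from Unrestricted DP).** Let $\sigma=G=L=H=\Delta=\epsilon=1$, $\delta=n^{-2}$, and $d=\lceil n^{1/4}\rceil$. Some DP algorithm attains $\gamma=\tilde O(n^{-3/4})$. Every DP $S$-bit algorithm that attains $\gamma=n^{-0.6}$ has $S\ge\exp(n^{\Omega(1)})$.

*Proof.* Gradient flow reaches a $\gamma/4$-stationary point within distance $4/\gamma$ of the origin. Run the exponential mechanism (McSherry and Talwar 2007) on a $\gamma/4$-net of this ball, minimizing $\|\nabla f\|$. The sensitivity is $2/n$, so the error is $\tilde O(d/n)$. For $\gamma=n^{-0.6}$, we have $n_*\ge n^{1.025}$. Theorem 1 then forces $\ell\ge n^{\Omega(1)}$. $\square$

## 7 Conclusion and Future Work

We determined the optimal trade-off between noise and bias for private optimizers whose samples perform arbitrary computation and send polynomially many bits. Within Assumptions 1–4, momentum and filtering improve the worst-case rate only through per-sample smoothness, and a two-term filter obtains the full improvement.

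The hard losses are artificial, and we have not optimized the power of the logarithm. The optimal rate in high dimension remains open for algorithms that may jointly inspect entire loss functions without any bound on $S$.

## A Proof of Lemma 1

Write $U_\nu=\Phi_\nu+\lambda y_\nu$ and $U=\Phi+\lambda y$. The tree has three properties that follow from its definition.

- **(P1)** Each register is tested at most once on any path.
- **(P2)** Every register pulled at a leaf was tested above that leaf, with answer "no". For a Copy leaf, the tested set is its set $\mathcal T$.
- **(P3)** Below a test of register $a$, the leaf scales sum to $O(h\rho_a)$. The last leaf of the "no" branch has scale $\rho_a$.

For (P3), the total leaf scale $\Sigma_l$ of $\mathrm{Step}(l,\cdot)$ satisfies $\Sigma_l=2\Sigma_{l-1}+2^{l+1}$.

Since $|\operatorname{pull}(a,c)|\le300\rho_a$, every leaf has $|E_i+\lambda y_i|\le699\rho_i$. For leaves $i<i'$, this gives
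$$\sum_{i\le j\le i'}\rho_j\;\le\;U_i-U_{i'}\;\le\;1400\sum_{i\le j\le i'}\rho_j.$$
The absolute values of the leaf weights sum to at most $(1+2/M)^M\le e^2$. Consequently, at a test of register $a$,
$$|U_{\rm no}-U_{\rm yes}|=O(h\rho_a),\qquad\text{and}\qquad U_{\rm no}-U_{\rm yes}\ge\rho_a\ \text{ if all switches lie in }[0,1].\tag{3}$$

**Regularity.** Every leaf is $O(M)$-regular. The first and second derivatives of $g_\nu$ are $O(1/\rho_a)$ and $O(M/\rho_a^2)$. The nearest codeword changes only where $g_\nu$ vanishes locally. We have
$$\nabla U_\nu=(1-g_\nu)\nabla U_{\rm no}+g_\nu\nabla U_{\rm yes}+(U_{\rm yes}-U_{\rm no})\nabla g_\nu.\tag{4}$$
Each level therefore multiplies the gradient bound by at most $1+2/M$ and adds $O(h)$. Differentiating (4) gives the same recursion for the smoothness constant, with additive term $O(h^2)$.

Hence all $U_\nu$ and $y_\nu$ are $\Lambda$-regular for some $5\le\Lambda=O(h^3)$. The same argument applies to the Fetch terms alone. Set
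$$\gamma_0=\frac\eta{100M\Lambda},\qquad\gamma_1=\Big(\frac{\gamma_0}{4M\Lambda}\Big)^2,\qquad\Lambda_1=\Lambda+2,\qquad\Lambda_2=\frac{5\Lambda}{\gamma_1}.$$
The remaining terms of $\Psi$ are then $\operatorname{poly}(h/\eta)$-regular. Apart from nonnegative terms that vanish at $0$, $\Psi$ is bounded in absolute value by $2^h\operatorname{poly}(h)$. This proves part 1.

For part 2, fix a point with $\|\nabla\Psi+\lambda\nabla y\|\le\gamma_1$.

**Step 1: The switches record acceptance.** Excluding the $\Lambda_2$ penalty, the derivative in $\hat s_a$ has absolute value at most $4\Lambda$. So $\hat s_a$ is within $\gamma_1$ of $[0,\rho_a]$.

The functions $\Phi$ and $y$ depend on $\hat s_a$ only where $\psi_a=1$. When all switches lie in $[0,1]$, (3) and the sign of the Copy term give $\partial U/\partial\hat s_a\le0$. By regularity, at our point
$$-\Lambda\le\partial U/\partial\hat s_a\le\tfrac12.$$

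Suppose that $\psi_a\ge2\gamma_1$. If $c_a$ is accepted, the derivative excluding the penalty is at most $-2\gamma_1$. The penalty must offset it, so $\hat s_a\in[\rho_a,\rho_a+\gamma_1]$. If $c_a$ is not accepted, that derivative is at least $2\gamma_1$, so $\hat s_a\in[-\gamma_1,0]$.

Now replace each switch by $1$ if $c_a$ is accepted and by $0$ otherwise. This changes $y$, and the gradient of $U$ in the registers, by at most $\Lambda\sqrt M\gamma_1$.

At the original point, the gradient of the veto term with respect to $a$ has norm at most $\frac14$ if $c_a$ is accepted. Otherwise its norm is at most $\Lambda_1\sqrt{\gamma_1}$, because either $|s_a|\le\gamma_1$ or $\psi_a<2\gamma_1$, and $g'^2\le8g$.

For the rest of the proof, use the replaced switches and take gradients only in the registers. We have shown that
$$\|\nabla U+z\|\le\gamma_0\tag{5}$$
for a vector $z$ with $\|z_a\|\le\frac14$. Moreover, $z_a=0$ whenever $a/\rho_a$ is within distance $20$ of a codeword.

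**Step 2: One leaf carries almost all the weight.** Follow the heavier branch at every test. Let $\pi_\nu$ be the weight with which this path reaches $\nu$, and let $\epsilon_\nu=\min\{g_\nu,1-g_\nu\}$. We show by induction that $\epsilon_\nu\le2\gamma_0^2$.

Suppose this holds above $\nu$, so that $\pi_\nu\ge1-2M\gamma_0^2\ge0.99$. Let $a$ be the register tested at $\nu$, and expand $\nabla_aU$ along the path using (4). By (P1), the earlier tests do not depend on $a$. The lighter branches contribute at most $2M\Lambda\gamma_0^2\le\gamma_0$.

If $\epsilon_\nu>0$, then $a/\rho_a$ is at distance strictly between $1$ and $2$ from an accepted codeword $c\in\mathcal T_\nu$. Then $z_a=0$, and (5) gives
$$\|\nabla_aU_\nu\|\le4\gamma_0.\tag{6}$$

Let $u$ be the unit vector pointing from $\rho_ac$ to $a$. Every leaf $i$ below $\nu$ satisfies $\langle\nabla_aU_i,u\rangle\ge0$:

- For a Copy into $a$, the integral term contributes $2$ and the pull contributes at least $-1$.
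- For a Fetch with $a=e_j$, the value is $q_j$, because its target is the only accepted codeword of $\mathcal T_\nu$.
- For every other leaf, the value is $0$.

By (3) and (4), $\langle\nabla_aU_\nu,u\rangle\ge|g'|=\sqrt{8\epsilon_\nu}$. Together with (6), this completes the induction.

**Step 3: The dominant leaf.** Let $i$ be the leaf that the path reaches. If it is Done, the track is finished. If it is a Copy, let $a$ be its destination. If it is Fetch$(v)$, then $v$ is authentic, so some $j$ has an accepted target and $q_j\ge\frac12$. In that case let $a=e_j$.

Let $\nu$ be the test of $a$ given by (P2). If $\epsilon_\nu>0$, then leaf $i$ alone contributes at least $0.49$ to $\langle\nabla_aU_\nu,u\rangle$, contradicting (6). So $g_\nu=0$ and $\nabla g_\nu=0$. Expanding (5) along the whole path gives
$$\|\pi_i\nabla_aU_i+z_a\|\le2\gamma_0.\tag{7}$$

In particular, $\|\nabla_aU_i\|<\frac12$. This excludes Fetch. There $\nabla_aU_i=q_ju'+(1-q_j)\nabla D$, where $u'$ is the unit vector from the target to $a$, and $\langle\nabla D,u'\rangle\ge0$.

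For a Copy, $\nabla_aU_i=u'+\alpha'u''$ for unit vectors $u'$ and $u''$, where
$$\alpha'=s_a(1-\omega(\tau))+\lambda\operatorname{cl}'(\tau)\ge-\tfrac14.$$
We must have $\alpha'>\frac12$, which forces $s_a=1$ and $\tau<2$. Hence $z_a=0$, and (7) gives $|\alpha'-1|\le4\gamma_0$.

It follows that $|\omega(\tau)|<1$. So $|\tau|<2$, $y_i=\tau$, and $|\omega(\tau)-\lambda|\le4\gamma_0$. The original readout differs from $\tau$ by at most $5(1-\pi_i)+\Lambda\sqrt M\gamma_1\le2\gamma_0$. Therefore $|\omega(y)-\lambda|\le6\gamma_0\le\eta$. $\square$

## B Proof of Lemma 2

Each party composes its map with the projection onto the cube and convolves it with a smooth kernel of radius $1/\operatorname{poly}(J)$. This gives a $\operatorname{poly}(J)$-regular map $\tilde\varphi:\mathbb R^J\to[-1,1]^J$ within $\epsilon_0/2$ of the composed map.

Let $v(z)=z-\tilde\varphi(z)$. If $\|v(z)\|_\infty\le\epsilon_0/2$, then the projection of $z$ is a solution of $\varphi$. It therefore suffices to list such a point $z$.

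We pass every variable below through $\operatorname{cl}$, which makes all bounds global. Since the partial derivatives of $\Gamma$ will be at most $\frac14$, condition (1) forces every variable into $(-2,2)$. On this interval $\operatorname{cl}$ is the identity.

**Step 1: A function that uses both maps.** Let $R=\lceil4/\epsilon_0\rceil$ and $\operatorname{step}(t)=g(2-t)$. We choose $\vartheta$, $I$, $\zeta$ and $\eta'$ below, in that order.

For each $q=(l,k)\in[J]\times[R]$ and each integer $i$ with $|i|\le I$, introduce variables $p_{q,i},y_{q,i}\in\mathbb R^J$. Write $d_{q,i}=p_{q,i}-y_{q,i}$, and define
$$E_q=\sum_i\|d_{q,i}\|^2,\qquad H_q=\sum_i\langle v(p_{q,i}),d_{q,i}\rangle,\qquad b_q=\operatorname{step}(E_q-16J-1),$$
$$z_l=-1+\frac2R\sum_kb_{(l,k)},\qquad s_{(l,k)}=\operatorname{step}\Big(\frac{R(\tilde\varphi_l(z)+1)}2-k+1\Big),$$
$$\Gamma_0=\sum_qs_qH_q+\sum_{q,i}i\vartheta\|d_{q,i}\|^2.$$
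The list consists of the projections of $z$ and of all the points $p_{q,i}$.

Suppose that $\zeta\Gamma_0$ satisfies (1) with tolerance $\eta'\le\zeta$, with all variables in $(-2,2)$. Fix $q$ and drop it from the notation. Then
$$\nabla_{y_i}\Gamma_0=-sv(p_i)-2\mu_id_i,\qquad\nabla_{p_i}\Gamma_0=sv(p_i)+s\,Dv(p_i)^{\!\top}d_i+2\mu_id_i,$$
where $\mu_i=i\vartheta+\Xi$ and $\Xi=\sum_{q'}H_{q'}\,\partial s_{q'}/\partial E_q$.

In each coordinate, both $\omega(p_i)/\zeta$ and $\omega(y_i)/\zeta$ are therefore within $u:=s\operatorname{poly}(J)+\eta'/\zeta$ of $-2\mu_id_i$. If a coordinate of $2\mu_id_i$ exceeds $u$ in absolute value, the two values of $\omega$ have the same strict sign. That coordinate of $d_i$ then equals their difference, which is at most $2\zeta u$ in absolute value. Hence
$$\|d_i\|_\infty\le\frac u{2|\mu_i|}+2\zeta u.\tag{8}$$

The numbers $\mu_i$ have spacing $\vartheta$. At most one of them has $|\mu_i|<\vartheta/2$, and for that index we use $\|d_i\|_\infty\le4$. With $\zeta\le1/I$, summing (8) over the other indices gives
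$$\sum_i\|d_i\|_\infty\le\operatorname{poly}(J)\log(I)/\vartheta.$$
This holds for every $q$, so $|\Xi|\le\operatorname{poly}(J)\log(I)/\vartheta$. Choose $I=\operatorname{poly}(J/\vartheta)$ so that this bound is at most $I\vartheta-1$. Then at least $1/\vartheta$ indices have $|\mu_i|\le1$.

*Case $s_q=0$.* Here $u=\eta'/\zeta$. For small enough $\eta'$, (8) gives $E_q\le16J+1$, so $b_q=0$.

*Case $s_q=1$ and $b_q<1$.* Here $E_q<16J+2$, so some index with $|\mu_i|\le1$ has $\|d_i\|^2\le(16J+2)\vartheta$. The condition for $p_i$ gives
$$\|v(p_i)+\omega(p_i)/\zeta\|_\infty\le\operatorname{poly}(J)\sqrt\vartheta+\eta'/\zeta\le\epsilon_0/2$$
for suitable $\vartheta=1/\operatorname{poly}(J)$ and $\eta'$. In any coordinate where $\omega(p_i)\ne0$, the vector $v(p_i)$ has the same sign. Hence $\|v(p_i)\|_\infty\le\epsilon_0/2$, and we are done.

If the second case never occurs, then $b_q=s_q$ whenever $s_q\in\{0,1\}$. So $\sum_kb_{(l,k)}$ lies between the floor and the ceiling of $R(\tilde\varphi_l(z)+1)/2$. This gives $\|v(z)\|_\infty\le2/R\le\epsilon_0/2$.

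**Step 2: Separating the two maps.** Let $a(p,y)$ be the vector of all values of $\frac12\tilde\varphi_A$ at $z$ and at the points $p_{q,i}$. These points are public functions of $(p,y)$. We can write $\Gamma_0=Q(a(p,y),p,y)$, where $Q$ depends only on $\varphi_B$.

Add a vector $m$ to the $p$-variables and a vector $\lambda$ to the $y$-variables. Choose $R'=\operatorname{poly}(J)$ with $R'\ge1$ such that every entry of $h:=\nabla_mQ/R'$ lies in $[-\frac12,\frac12]$. Define
$$\Gamma_A=\zeta R'\langle\lambda,a(p,y)\rangle,\qquad\Gamma_B=\zeta\big(Q(m,p,y)-R'\langle\lambda,m\rangle\big).$$
Choose $\zeta=1/\operatorname{poly}(J)$ so that $\zeta\le1/I$ and all partial derivatives of $\Gamma$ are at most $\frac14$ in absolute value.

In each new coordinate, condition (1) reads
$$\omega(\lambda)=\zeta R'(a-m)\pm\eta,\qquad\omega(m)=\zeta R'(\lambda-h)\pm\eta.$$
It follows that $\omega(\lambda)(\lambda-h)+\omega(m)(m-a)\le5\eta$. Since $|a|,|h|\le\frac12$, the left side is at least $\frac12(|\omega(\lambda)|+|\omega(m)|)$. So $|m-a|$ and $|\lambda-h|$ are at most $11\eta/(\zeta R')$.

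By the chain rule, the gradient of $\Gamma$ in the original variables differs from $\zeta\nabla\Gamma_0$ by at most $\operatorname{poly}(J)\eta$. Taking $\eta=\eta'/\operatorname{poly}(J)$ lets us apply Step 1. $\square$

## C Proof of Lemma 3

**From bits to queries.** Fix $Z$, the keys held by its rows, and the coins of the algorithm. The algorithm is now a deterministic $S$-bit protocol. Alice answers for the row records using $X$, and Bob answers for the fixed records using $Y$. Zero losses require no communication. This protocol does not depend on $w$, and its transcript determines the output.

By Fact 1, we may replace the protocol by a decision tree that queries $\chi$, with error at most $\delta'/2$. We then make at most $PB$ further queries to determine which tracks are finished. The total number of queries is $Q=O(S+PB)$.

**Definition of $W$.** Sample the coins and the keys held by the rows, and run this tree against the following simulated oracle. For each group, the oracle keeps a list of *revealed* states, each with a layer, a label and a word. Initially only the root is revealed, with the empty word.

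- On a query $(t,u)$, it answers $1$ if $u$ labels a revealed state of layer $t$. Otherwise it answers $0$ and marks $u$ as rejected in that layer.
- On a query $(t,u,j,\kappa,u')$, it first processes $(t,u)$. It answers $0$ if that answer is $0$, or if $\kappa$ is not a key for $(t,j)$ held by some row.
- In the remaining case, it reveals the $j$-child of the state, unless it has already done so. The child's label is uniform among the labels that are neither revealed nor rejected in its layer. Its word is the parent's word followed by $j$. The oracle then answers whether $u'$ is a prefix of this label.

A finished group outputs the word of the state in its first finished track. An unfinished group outputs zeros. This defines $W$ without reference to $w$. A sign enters a word only if some row holds its key, which proves part 1.

**Coupling.** Sample the real hidden structure lazily. It can be coupled with the simulated oracle until one of three events occurs.

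1. A query contains the label of an unrevealed state.
2. A query contains a true key that no row holds.
3. A newly sampled child is a state that is already revealed.

Before any of these events, the unrevealed labels form a uniform injection into the labels not yet seen. Each new child index is also uniform in $[N]$. A layer has $O(KTN)$ states. If $2^b\ge8Q$, the total probability of the three events is therefore
$$O\big(QKTN/2^b+Q^2/N\big).$$
Choose $N$ and then $b$ so that this is at most $\delta'/2$.

When the coupling succeeds, a revealed state with word $(j_0,\dots,j_{t-1})$ has score $\sum_sw_sj_s$. So the score of the output is $\langle w,W\rangle$, and the finished groups are exactly the nonzero blocks. $\square$

## D Proof of Lemma 4

Let $\mu$ be the vector of the values $\tanh\theta$, one for each column.

**The word is correlated with the rows.** Fix a column $c$ and let $m(\theta)=\mathbb E[W_c\mid\theta_c=\theta]$. A sign $z$ has probability $e^{\theta z}/(2\cosh\theta)$. Differentiating in $\theta$ and integrating over the prior gives
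$$\mathbb E\Big[W_c\sum_i(Z_{ic}-\mu_c)\Big]=\frac{m(A)-m(-A)}{2A}.$$

Given $\theta_c=A$, the column consists entirely of $+1$ except with probability at most $re^{-2A}$. Given the column, $W_c$ is independent of $\theta_c$. Part 1 of Lemma 3 therefore gives
$$m(A)\ge\Pr[W_c\ne0\text{ and the column is all }+1]-2re^{-2A}.$$
The symmetric bound holds for $-m(-A)$.

The column contains both signs with probability at most $\mathbb E\min\{1,re^{-2|\theta|}\}\le\ln(er)/(2A)=\frac18$. Summing over the columns gives
$$\sum_i\mathbb E\langle Z_i-\mu,W\rangle\ge\frac K{2A}\Big(\frac38-\frac18-4re^{-2A}\Big)\ge\frac K{10A}.\tag{9}$$

**No single row has a large correlation.** Fix $i$, and obtain $Z'$ by resampling row $i$. Let $t=\sqrt{2K\ln(1000rA)}$. Given $\mu$, the word $W(Z')$ is independent of $Z_i$. By Hoeffding's inequality,
$$\Pr[\langle Z_i-\mu,W(Z')\rangle>t]\le\frac1{1000rA}.$$

Condition on $\mu$, $Z$ and $Z'$. Apply (2) with threshold $K(t+\frac12)$ and with $w$ equal to $K(Z_i-\mu)$ rounded to the nearest integer vector. Rounding changes each inner product by at most $K/2$. Averaging then gives
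$$\Pr[\langle Z_i-\mu,W(Z)\rangle>t+1]\le\frac{3e^2}{1000rA}.$$

The inner product never exceeds $2K$, so its expectation is at most $t+1+K/(20rA)$. Summing over $i$ and comparing with (9) gives $r(t+1)\ge K/(20A)$, which proves the lemma. $\square$
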